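\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathbb{B}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tk}{\theta_\kappa}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Exact Memory Threshold for Composite Convex Minimization with Structured Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
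\maketitle

\begin{abstract}
Dual averaging methods produce structured (e.g., sparse) iterates, but they keep dense accumulators. We determine how many bits a gradient method needs when the minimizer is known to be structured. If the minimizer consists of many blocks from an arbitrary finite alphabet, there is a sharp threshold on the number of bits per block. It is given by a rate-distortion formula in the alphabet and the condition number $\kappa$. Above it, a rounded proximal gradient method that stores only its iterate reaches any fixed accuracy per block at a linear rate. Below it, every method needs exponentially many gradients, even if its accumulators are free. For sparse and low-rank solutions the threshold is about $\kappa$ times the size of the solution. We also show that, for every structure, the accelerated rate costs only a polylogarithmic factor more memory.
\end{abstract}

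\section{Introduction}

We study the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \{P(x)\coloneqq f(x)+g(x)\},
\end{equation}
where $f$ is $L$-smooth and $\mu$-strongly convex with $\kappa\coloneqq L/\mu>1$, and $g$ is a known proper closed convex function. The minimizer $x^*$ is promised to lie in a known bounded set $C$. This set describes the structure of the solution. It may consist of sparse vectors, low-rank matrices or quantized weights, and it need not be convex.

The proximal gradient method (PGM) for \eqref{eq:problem} keeps only its current iterate. Dual averaging (DA) \cite{nesterov,xiao} keeps a weighted sum of all past gradients and obtains its iterate from this sum by a proximal mapping. Tan, Qian, Ma and Zhang \cite{tan} accelerated DA, motivated by the observation that it promotes structure better than PGM. Their guarantees concern convergence and arithmetic cost. The structure of the iterates is examined experimentally, and their methods maintain dense $d$-dimensional vectors however small the solution is. Since saving memory is a main reason to want structure \cite{mcmahan}, three questions arise. How small can the iterates be? Does a dense accumulator allow smaller ones? Does acceleration require larger ones?

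We use the memory model of Woodworth and Srebro \cite{ws}. An algorithm with \emph{$M$ bits of memory} has a state in $\{0,1\}^M$. At step $t$ it computes a point $y^t$ from the state, receives $f(y^t)$ and $\nabla f(y^t)$, and computes the next state. After $N$ queries it outputs $y^N$. These maps are arbitrary, and may depend on $t$, $C$, $g$, $L$, $\mu$ and a read-only random seed.

Our lower bounds hold for a larger class. An algorithm has \emph{$M$-bit iterates} if, for each $t$ and each seed, $y^t$ lies in a set of at most $2^M$ points whatever answers it receives. Its memory is unlimited, so it may keep accumulators as DA does.

We answer the three questions for $C=\A^k$, where $\A$ is any finite set of vectors. Put
\begin{equation}\label{eq:theta}
\tk\coloneqq\frac{4\kappa}{(\kappa-1)^2}.
\end{equation}
Take a random $X\in\A$ and finitely valued side information $U$, and let $Z=\E[X|U]$ and $V=\E\|X-Z\|^2$. Define
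\begin{equation}\label{eq:R}
R(\theta)\coloneqq\sup_{(U,X)}R_Z(\theta V),\qquad
R_Z(D)\coloneqq\inf\{I(Z;Y):\E\|Z-Y\|^2\le D\}.
\end{equation}
Here $R_Z$ is Shannon's rate-distortion function. We prove the following.
\begin{enumerate}[label=(\roman*)]
\item The threshold is exactly $R(\tk)$ bits per block (Theorem \ref{thm:main}). Any larger rate suffices for the whole memory. Any smaller rate, even for the iterates alone, forces $2^{\Omega(k)}$ queries. Hence dense accumulators do not lower the threshold.
\item The accelerated complexity $\O(\sqrt\kappa\log(1/\epsilon))$ is attained within a polylogarithmic factor of this memory (Theorem \ref{thm:acc} and Corollary \ref{cor:acc}).
\item Up to logarithmic factors, $R(\tk)$ is $\log|\A|$ plus the metric entropy of the local convex hulls of $\A$ at relative scale $\kappa^{-1/2}$ (Theorem \ref{thm:entropy}). In this form the bounds hold for finite $k$, with an absolute constant in the exponent (Theorem \ref{thm:finite}).
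\end{enumerate}
Both of our algorithms apply to every bounded $C$. The model does not charge for computation between queries, and we make no claim about running time. The lower bounds concern gradient access to $f$. They do not cover methods that use a data matrix and the proximal mapping of a conjugate loss, as those of \cite{tan} do.

\medskip\noindent{\bf Notation.} Norms are Euclidean and $\log$ has base 2. We write $\B(c,r)$ for a closed ball and $\B$ for $\B(0,1)$. A $\delta$-net of $K$ is a set that comes within $\delta$ of every point of $K$, and $\mathcal N(K,\delta)$ is the least size of one. A finitely supported law $\pi$ has mean $m(\pi)$ and variance $v(\pi)=\E_{X\sim\pi}\|X-m(\pi)\|^2$, so that
\begin{equation}\label{eq:bv}
\E_{X\sim\pi}\|y-X\|^2=\|y-m(\pi)\|^2+v(\pi).
\end{equation}
The alphabet $\A$ has at least two elements and diameter $\Delta$. Its local hull entropy is
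\[
H(\theta)\coloneqq\max_{a\in\A,\ r>0}\ \log\mathcal N\big(\conv(\A\cap\B(a,r)),\,r\sqrt\theta\big).
\]

\section{The Rounded Proximal Gradient Algorithm}

This section presents a method whose entire state is one point of a finite set $Q$. The set must approximate not only the points of $C$, but also their averages.

\begin{definition}
A finite set $Q$ is a \emph{$(\theta,\epsilon)$-codebook} for $C$ if
$\dist^2(m(\pi),Q)\le\theta\,(v(\pi)+\epsilon^2)$
for every finitely supported law $\pi$ on $C$.
\end{definition}

\begin{lemma}\label{lem:round}
Let $Q$ be a $(\theta,\epsilon)$-codebook for $C$. For every $z\in\R^d$ there is a law $\nu_z$ on $Q$ such that
\[
\E_{y\sim\nu_z}\|y-x\|^2\le(1+\theta)\|z-x\|^2+\theta\epsilon^2\qquad\forall x\in C.
\]
\end{lemma}

\begin{proof}
Define $\varphi(x)\in\R^Q$ by $\varphi_y(x)=\|y-x\|^2-(1+\theta)\|z-x\|^2-\theta\epsilon^2$. By \eqref{eq:bv},
\[
\E_\pi\varphi_y\le\|y-m(\pi)\|^2-\theta(v(\pi)+\epsilon^2),
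\]
which is nonpositive for the $y\in Q$ nearest to $m(\pi)$. So $\conv\varphi(C)$ is disjoint from the open positive orthant. A separating hyperplane gives a nonzero $\nu\ge0$ with $\ip{\nu,\varphi(x)}\le0$ for all $x\in C$. Normalizing $\nu$ gives the law.
\end{proof}

We fix $\nu_z$ to be the valid probability vector of least norm. The rounded proximal gradient (RPG) method is given in Algorithm \ref{alg:rpg}.

\begin{algorithm}[h]
\caption{Rounded Proximal Gradient (RPG) Method}\label{alg:rpg}
\begin{algorithmic}[1]
\Require codebook $Q$, initial point $y^0\in Q$, step size $\eta=2/(L+\mu)$
\For{$t=0,1,\dots$}
\State $z\coloneqq\prox_{\eta g}(y^t-\eta\nabla f(y^t))$
\State Draw $y^{t+1}\sim\nu_z$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rpg}
Let $Q$ be a $(\theta,\epsilon)$-codebook for $C$ with $\theta<\tk$, and let $\lambda=(1+\theta)/(1+\tk)$. RPG uses $\lceil\log|Q|\rceil$ bits of memory and satisfies
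\[
\E\|y^t-x^*\|^2\le\lambda^t\|y^0-x^*\|^2+\frac{\theta\epsilon^2}{1-\lambda}.
\]
\end{theorem}

\begin{proof}
The proximal gradient map fixes $x^*$ and is a contraction with factor $(\kappa-1)/(\kappa+1)=(1+\tk)^{-1/2}$. Lemma \ref{lem:round} with $x=x^*$ therefore gives
\[
\E\|y^{t+1}-x^*\|^2\le\lambda\,\E\|y^t-x^*\|^2+\theta\epsilon^2 .
\]
Iterating this inequality proves the bound.
\end{proof}

\begin{remark}
Lemma \ref{lem:round} is a randomized counterpart, for arbitrary sets, of the relative concavity of Liu and Barber \cite{lb}. Their quantity decides when a given sparse or low-rank thresholding operator succeeds. We show next that the condition $\theta<\tk$ marks the limit for all algorithms and all encodings.
\end{remark}

\section{The Exact Memory Threshold}

In this section $C=\A^k$. We use two classical facts from source coding \cite{ck,ct}.
\begin{enumerate}[label=(F\arabic*)]
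\item $R_Z$ is convex and nonincreasing. If $m=(Z_1,\dots,Z_k)$ consists of independent copies of $Z$, then every finite $Q$ satisfies $\log|Q|\ge kR_Z(\E\dist^2(m,Q)/k)$.
\item (Type covering.) Fix finite source and reproduction alphabets, and a nonnegative distortion under which each source letter has a reproduction of distortion zero. Let $R(\mathsf P,D)$ be the rate-distortion function of a source law $\mathsf P$. The length-$k$ sequences with empirical law $\mathsf P$ can be covered, with average distortion at most $D$, by $2^{k(R(\mathsf P,D)+o(1))}$ reproduction sequences. The $o(1)$ is uniform in $\mathsf P$ and $D$.
\end{enumerate}

\begin{lemma}\label{lem:basic}
The function $R$ is continuous on $(0,\infty)$, and the supremum in \eqref{eq:R} may be restricted to $V>0$. With $n=\lceil1/\theta\rceil$,
\begin{equation}\label{eq:maurey}
\log|\A|\le R(\theta)\le\log\binom{|\A|+n-1}{n}\le n\log|\A|.
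\end{equation}
\end{lemma}

\begin{proof}
Following Maurey's empirical method \cite{pisier}, let $Y$ be the average of $n$ copies of $X$ that are independent given $U$. Then $\E\|Y-Z\|^2=V/n$, and $Y$ takes at most $\binom{|\A|+n-1}{n}$ values. This proves the upper bound. Thus $R$ is a finite supremum of convex functions of $\theta$, in the sense that its values are finite, and so it is continuous.

Next let $U$ be uniform on $\A$. Let $X=U$ with probability $1-\tau$, and otherwise let $X$ be an independent uniform element. Then $Z=(1-\tau)U+\tau\E U$ and $0<V=\O(\tau)$. By Fano's inequality, $R_Z(\theta V)\to\log|\A|$ as $\tau\to0$. Pairs with $V=0$ have $Z\in\A$, so they contribute at most $\log|\A|$.
\end{proof}

\begin{lemma}\label{lem:code}
Let $\rho>R(\theta)$ and $\epsilon>0$. For all large $k$, the set $\A^k$ has a $(\theta,\epsilon\sqrt k)$-codebook $Q\subseteq(\conv\A)^k$ with $|Q|\le2^{\rho k}$.
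\end{lemma}

\begin{proof}
Fix $\tau>0$. Choose a finite set $\Pi$ of fully supported laws on $\A$ such that every law on $\A$ is within $\tau$ of a member of $\Pi$ in both mean and variance. Take $\Pi$ as source alphabet and $m(\Pi)$ as reproduction alphabet, with distortion $\|m(\hat\pi)-y\|^2$.

A law $\mathsf P$ on $\Pi$ defines a pair $(U,X)$ by $U\sim\mathsf P$ and $X\sim U$. Call its variance parameter $V_{\mathsf P}$. Any $Y$ in \eqref{eq:R} can be projected onto $\conv\A$ and rounded to $m(\Pi)$. This adds at most $2\Delta\tau$ to the squared error and adds no information. Hence
\[
R(\mathsf P,\theta V_{\mathsf P}+2\Delta\tau)\le R(\theta).
\]
Let $Q$ be the union of the covers from (F2) over the at most $(k+1)^{|\Pi|}$ empirical laws. Then $|Q|\le2^{\rho k}$ for large $k$.

A law $\pi$ on $\A^k$ with marginals $\pi_b$ has $m(\pi)=(m(\pi_b))_b$ and $v(\pi)=\sum_bv(\pi_b)$. Replacing each $\pi_b$ by its approximation in $\Pi$ gives
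\[
\dist^2(m(\pi),Q)\le\theta(v(\pi)+k\tau)+4k\Delta\tau .
\]
It remains to take $\tau$ small.
\end{proof}

The lower bounds rest on the next lemma. It plants a minimizer in a reference function without changing the answers to most queries.

\begin{lemma}\label{lem:hide}
Let $K$ be nonempty, closed and convex, and let $c,x^*\in\R^d$. Put $u=x^*-c$, $\ell=L-\mu$ and
\[
f_0(y)=\frac\ell4\dist^2(y,K)+\frac\mu2\|y-c\|^2 .
\]
For a point $y$ with projection $\bar y$ onto $K$, write $w=y-\bar y$. Call $y$ \emph{blind} if
\begin{equation}\label{eq:blind}
\|w\|^2\ge\tk\|u\|^2+4\max\{\ip{w,x^*-\bar y},0\}+\tk\big(|\ip{w,u}|+2|\ip{\bar y-c,u}|\big).
\end{equation}
There is an $L$-smooth, $\mu$-strongly convex $f$, with minimizer $x^*$ and $f(x^*)=0$, that has the same value and gradient as $f_0$ at every blind point.
\end{lemma}

\begin{proof}
We use smooth convex interpolation \cite{thg}, and include the argument because our index set is infinite. Suppose that triples $(x_i,s_i,h_i)$ satisfy
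\begin{equation}\label{eq:interp}
h_i-h_j-\ip{s_j,x_i-x_j}-\frac1{2\ell}\|s_i-s_j\|^2\ge0\qquad\forall i,j.
\end{equation}
The function $\psi(s)=\sup_i\{\ip{s,x_i}-h_i+\|s-s_i\|^2/(2\ell)\}$ is closed and $(1/\ell)$-strongly convex. By \eqref{eq:interp}, the supremum at $s_j$ is attained by $i=j$, so $x_j\in\partial\psi(s_j)$. Hence $h=\psi^*$ is convex and $\ell$-smooth, with $\nabla h(x_j)=s_j$ and $h(x_j)=h_j$.

Take the triples $(y,\frac\ell2w,\frac\ell4\|w\|^2)$ for all blind $y$, together with $(x^*,-\mu u,-\frac\mu2\|u\|^2)$. Any two blind points satisfy \eqref{eq:interp}, because $\frac\ell4\dist^2(\cdot,K)$ is convex and $\ell$-smooth. For the pairs $(x^*,y)$ and $(y,x^*)$, the left side of \eqref{eq:interp} multiplied by $8/\ell$ equals, respectively,
\begin{gather*}
\|w\|^2-\tk\|u\|^2-4\ip{w,x^*-\bar y}-\frac{4\mu}\ell\ip{w,u},\\
\|w\|^2-\tk\|u\|^2+\frac{4\mu}\ell\big(\ip{w,u}+2\ip{\bar y-c,u}\big).
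\end{gather*}
Both are nonnegative by \eqref{eq:blind}, since $4\mu/\ell\le\tk$. The function $f=h+\frac\mu2\|\cdot-c\|^2$ has the required properties.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Fix a finite alphabet $\A$ and $\kappa>1$.
\begin{enumerate}[label=(\roman*)]
\item If $\rho>R(\tk)$, there is $\lambda<1$ with the following property. For every $\epsilon>0$ and all large $k$, RPG can be run with $\rho k$ bits of memory so that, on every instance with $x^*\in\A^k$,
\[
\E\|y^t-x^*\|^2\le(\lambda^t\Delta^2+\epsilon)k\qquad\forall t.
\]
\item If $\rho<R(\tk)$, there is $\gamma>0$ with the following property. For all large $k$ and every randomized algorithm with $\rho k$-bit iterates and $N\le2^{\gamma k}$ queries, some instance with $g=0$ and $x^*\in\A^k$ has
\[
\Pr\big[\|y^N-x^*\|^2\ge\gamma k\big]\ge1-2^{-\gamma k}.
\]
\end{enumerate}
\end{theorem}

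\begin{proof}
\emph{Part (i).} By continuity there is $\theta<\tk$ with $R(\theta)<\rho$. Apply Lemma \ref{lem:code} with a rate between $R(\theta)$ and $\rho$ and a sufficiently small accuracy parameter. Then apply Theorem \ref{thm:rpg}.

\emph{Part (ii).} Write $\theta=\tk$. By Lemma \ref{lem:basic} and the continuity of $R_Z$ on $(0,\infty)$, there are a pair $(U,X)$ with $V>0$, a number $\tau\in(0,1)$ and a rate $\rho'>\rho$ such that
\[
R_Z((1+4\tau)\theta V)>\rho'.
\]
Draw $k$ independent copies $(U_b,X_b)$, and set $m=(Z_b)_b$ and $x^*=(X_b)_b$. Let $f$ be given by Lemma \ref{lem:hide} with $K=\{m\}$ and $c=m$. Then $u=x^*-m$ and $w=y-m$, and $y$ is blind whenever
\begin{equation}\label{eq:blind2}
\|w\|^2\ge\theta\|u\|^2+(4+\theta)|\ip{w,u}|.
\end{equation}

We first show that no available query is close to $m$. Fix the seed, and let $Q$ contain all possible values of $y^0,\dots,y^N$. For small $\gamma$ and large $k$ we have $|Q|\le2^{\rho'k}$. Let $Q'$ be the projection of $Q$ onto $(\conv\A)^k$, and put $D=\dist^2(m,Q')\le\dist^2(m,Q)$. By (F1), $\E D\ge(1+4\tau)\theta Vk$. Changing one block of $m$ changes $D$ by at most $\Delta^2$. The inequalities of McDiarmid and Hoeffding therefore show that, except with probability $e^{-\Omega(k)}$,
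\begin{equation}\label{eq:typical}
\dist^2(m,Q)\ge(1+3\tau)\theta Vk
\quad\text{and}\quad
\big|\|u\|^2-Vk\big|\le\tau Vk .
\end{equation}
On this event, $\theta\|u\|^2\le\frac{1+\tau}{1+3\tau}\|w\|^2\le(1-\tau/2)\|w\|^2$ for all $y\in Q$.

Now run the algorithm on $f_0$, and condition on values of $(U_b)_b$ for which the first inequality of \eqref{eq:typical} holds. The $N+1$ points of this run are then fixed. The blocks $u_b$ are independent and centered, and $\ip{w_b,u_b}$ ranges over an interval of length at most $\Delta\|w_b\|$. With $\zeta=\tau/(8+2\theta)$, Hoeffding's inequality gives, for each point of the run,
\[
\Pr\big[|\ip{w,u}|>\zeta\|w\|^2\big]\le2e^{-2\zeta^2\|w\|^2/\Delta^2}\le2e^{-2\zeta^2\theta Vk/\Delta^2}.
\]
For small $\gamma$, a union bound shows that, with probability at least $1-2^{-\gamma k}$, \eqref{eq:typical} holds and all $N+1$ points satisfy \eqref{eq:blind2}. By induction on $t$, the run on $f$ then coincides with the run on $f_0$. By \eqref{eq:blind2}, its output satisfies
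\[
\|y^N-x^*\|^2=\|w\|^2-2\ip{w,u}+\|u\|^2\ge\|u\|^2\ge(1-\tau)Vk .
\]
The random instance does not depend on the seed, so averaging gives one fixed instance as claimed.
\end{proof}

The exponent $\gamma$ depends on $\kappa$ and $\A$. A larger set $K$ in Lemma \ref{lem:hide} makes it absolute, at some cost in the memory bound.

\begin{theorem}\label{thm:finite}
Let $\kappa\ge6$, $a\in\A$ and $r_0>0$. Put $K_0=\conv(\A\cap\B(a,r_0))$ and $E=K_0-K_0$. Let $F\subseteq K_0$ be a nonempty set such that no two distinct elements differ by a vector in $\frac14E+12r_0\sqrt{\tk}\,\B$. Suppose an algorithm has $M$-bit iterates and makes $N$ queries, where
\[
M\le k\big(\tfrac12\log|F|-2\big)\quad\text{and}\quad N+1\le\tfrac14e^{k/128}.
\]
Then on some instance with $g=0$ and $x^*\in\A^k$, it has $P(y^N)-P(x^*)\ge9\mu r_0^2k$ with probability at least $1/2$. Moreover, $a$, $r_0$ and $F$ can be chosen so that $\log|F|\ge H(2500\,\tk)/\log\kappa$.
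\end{theorem}

\begin{proof}
Write $\theta=\tk\le1$, $r=r_0\sqrt k$ and $c=(a,\dots,a)$. For each element of $F$, fix a law on $\A\cap\B(a,r_0)$ with that mean. Draw $m_1,\dots,m_k$ independently and uniformly from $F$. Let $\pi=\bigotimes_b\pi_b$ be the product of the corresponding laws, and draw $x^*\sim\pi$. Apply Lemma \ref{lem:hide} to the zonoid region \cite{km}
\[
K=\{m(\nu):\ \nu\text{ a law with }\nu\le e^{k/128}\pi\}\subseteq\B(c,r).
\]
If $\|w\|\ge3r\sqrt\theta$ and $\ip{w,x^*-\bar y}\le0$, then $y$ is blind. Indeed, the right side of \eqref{eq:blind} is at most $3\theta r^2+\theta r\|w\|\le\|w\|^2$. We bound the probability that either condition fails.

Suppose a fixed $y$ is within $3r\sqrt\theta$ of some $m(\nu)\in K$. Let $t_b$ be the total variation distance between the marginals $\nu_b$ and $\pi_b$, so that $m(\nu_b)-m_b\in t_bE$. Since $\pi$ is a product, Pinsker's inequality gives
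\[
2\sum_bt_b^2\le\mathrm{KL}(\nu\|\pi)\le k/128 .
\]
So at most $k/4$ blocks have $t_b>1/8$. Also, at most $k/4$ blocks have $\|y_b-m(\nu_b)\|>6r_0\sqrt\theta$. Each remaining block satisfies $y_b-m_b\in\frac18E+6r_0\sqrt\theta\,\B$, and for a given $y_b$ at most one $m_b\in F$ does so. The event therefore has probability at most $2^k|F|^{-k/2}$. For a fixed seed there are at most $(N+1)2^M$ possible points. With probability at least $3/4$, all of them have $\|w\|\ge3r\sqrt\theta$.

Next fix the seed and $(m_b)_b$, which fixes the run on $f_0$. For each of its points, the event $\ip{w,x^*-\bar y}>0$ has probability less than $e^{-k/128}$. Otherwise, conditioning $\pi$ on it would give a point $m(\nu)\in K$ with $\ip{w,m(\nu)-\bar y}>0$, which is impossible because $\bar y$ is the projection of $y$.

So with probability at least $1/2$ the whole run is blind. In that case $f(y^N)\ge\frac94\ell\theta r^2\ge9\mu r^2$, and averaging fixes one instance.

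For the last claim, let $F$ be maximal. Then $K_0\subseteq F+\frac14E+12r_0\sqrt\theta\,\B$, and so
\[
E\subseteq(F-F)+\tfrac12E+24r_0\sqrt\theta\,\B .
\]
Iterate this inclusion $j=\lceil\log(\sqrt\kappa/2)\rceil\le\frac12\log\kappa$ times. Since $2^{-j}E\subseteq2r_0\sqrt\theta\,\B$, we cover $E\supseteq K_0-a$ by $|F|^{2j}$ balls of radius $50r_0\sqrt\theta$. Finally, choose $a$ and $r_0$ to attain $H(2500\theta)$.
\end{proof}

\begin{remark}
Exhaustive search uses $\lceil\log|C|\rceil$ bits and $|C|$ queries, so $2^{\Theta(k)}$ is the right order for a fixed alphabet. For the same reason, the lower bounds need many blocks.
\end{remark}

\begin{remark}
Woodworth and Srebro \cite{ws} lower bound the memory by the length of the answer. The trade-offs of \cite{mssv,bzj,cp,mns} concern nonsmooth problems and show that limited memory costs polynomially more queries. Yu and Blanchard \cite{yb} obtain exponential trade-offs for feasibility problems at very high accuracy, and \cite{sd,raz} treat learning from random samples. Theorem \ref{thm:main} gives an exponential bound with exact gradients, constant condition number and constant accuracy. We know of no earlier result that locates such a threshold exactly for every alphabet.
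\end{remark}

\section{Acceleration with Nearly Optimal Memory}

RPG needs order $\kappa$ steps to halve the error. An accelerated method should do so in $T\approx\sqrt\kappa$ steps. At distance $r$ from $x^*$, a $(\tk,\epsilon)$-codebook has resolution about $r/T$, and two obstacles appear.
\begin{enumerate}[label=(\roman*)]
\item Accelerated methods accumulate errors \cite{dgn}. If the averaged iterate is rounded at every step, the usual analysis requires resolution $r/T^{3/2}$. For sparse vectors this multiplies the memory by about $\sqrt\kappa$.
\item Storing the average exactly, as a list of its terms, takes $T$ codewords.
\end{enumerate}
We store the average in a binary counter, in the style of merge-and-reduce \cite{bs}. Every merge leaves a small residual that is determined by two codewords. A random sample of these residuals keeps the average unbiased. We first use the same idea to refine a net.

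\begin{lemma}\label{lem:refine}
Let $K\subseteq\B(c,r)$ be convex, let $\Gamma_0\subseteq K$ be a finite $\delta_0$-net of $K$, and let $0<\delta\le\min\{\delta_0,r/2\}$. Then
\[
\log\mathcal N(\conv\Gamma_0,\delta/2)=\O\big((\delta_0/\delta)^2\log^2(r/\delta)\big)\cdot\log|\Gamma_0| .
\]
\end{lemma}

\begin{proof}
Write a given $m\in\conv\Gamma_0$ as $\E X_0$ with $X_0\in\Gamma_0$. Given $X_j$, average two independent copies of it. Let $X_{j+1}$ be the nearest point of $\Gamma_0$ to this average, and let $u_j$ be the average minus $X_{j+1}$. Then $\|u_j\|\le\delta_0$, and $u_j$ is determined by two points of $\Gamma_0$.

The standard deviations $\sigma_j$ of $X_j$ satisfy $\sigma_0\le r$ and $\sigma_{j+1}\le\sigma_j/\sqrt2+\delta_0$. For $n=\lceil2\log(r/\delta)\rceil$ this gives $\sigma_n\le\delta+3.42\delta_0$, so $\sigma_n^2\le20\delta_0^2$. Let $Y$ be the sum of independent copies of $X_n,u_0,\dots,u_{n-1}$. Since $\E X_j=\E X_{j+1}+\E u_j$, we have $\E Y=m$. The variance of $Y$ is at most $(n+20)\delta_0^2$. Its values lie in a set of size at most $|\Gamma_0|^{2n+1}$ that does not depend on $m$. Hence some average of $\lceil4(n+20)\delta_0^2/\delta^2\rceil$ points of this set is within $\delta/2$ of $m$.
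\end{proof}

Algorithm \ref{alg:acc} describes one epoch of the accelerated RPG (ARPG) method. It is given a compact convex set $K$ with $x^*\in K\subseteq\B(c,r)$, a length $T=2^\Lambda\ge2$, and a finite $\delta$-net $\Gamma\subseteq K$ of $K$ with $\delta=r/T$. We write $[x]$ for a nearest point of $\Gamma$ to $x$. The weights are $\beta_t=2t-1$, and an interval $I$ of steps has weight $W_I=\sum_{t\in I}\beta_t$.

\begin{algorithm}[h]
\caption{One Epoch of the Accelerated RPG (ARPG) Method}\label{alg:acc}
\begin{algorithmic}[1]
\Require $K$, $\Gamma$, $T=2^\Lambda$, sampling parameter $s\ge1$
\State Take any $z^0\in\Gamma$, an empty stack, an empty list, and $S^0=0$
\For{$t=1,\dots,T$}
\State $y^t\coloneqq(S^{t-1}+\beta_tz^{t-1})/t^2$
\State $\bar z^t\coloneqq\argmin_{z\in K}\big\{\frac{\beta_t}{4L}(\ip{\nabla f(y^t),z}+g(z))+\frac12\|z-z^{t-1}\|^2\big\}$ and $z^t\coloneqq[\bar z^t]$
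\State Push the interval $\{t\}$ with $q_{\{t\}}\coloneqq z^t$
\While{the top two intervals $I',I''$ have equal length}
\State Replace them by $I=I'\cup I''$, and let $b\coloneqq(W_{I'}q_{I'}+W_{I''}q_{I''})/W_I$
\State $q_I\coloneqq[b]$, \ $u_I\coloneqq b-q_I$, \ $\widehat W_I\coloneqq\max\{W_I,\,tT/(s\Lambda)\}$
\State With probability $W_I/\widehat W_I$, append $(I,q_{I'},q_{I''})$ to the list
\EndWhile
\State $S^t\coloneqq\sum_{I\in\text{stack}}W_Iq_I+\sum_{I\in\text{list}}\widehat W_Iu_I$
\EndFor
\State \Return $x^T\coloneqq S^T/T^2$
\end{algorithmic}
\end{algorithm}

The vector $S^t$ is never stored. It is recomputed from the stack and the list.

Moving a linear term from $f$ to $g$ does not change the iterates. In the analysis we may therefore assume that $f(x^*)=0$, $\nabla f(x^*)=0$ and $g\ge g(x^*)$. Let
\[
l_t(x)=f(y^t)+\ip{\nabla f(y^t),x-y^t}
\quad\text{and}\quad
\bar f_t(x)=l_t(x)+\frac L2\|x-y^t\|^2,
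\]
so that $l_t\le f\le\bar f_t$. We use the nonnegative potential
\[
\phi_t(S)\coloneqq\frac{t^2}{4L}\bar f_t(S/t^2)+\frac12\|z^t-x^*\|^2,
\qquad\phi_0\coloneqq\frac12\|z^0-x^*\|^2\le2r^2 .
\]

\begin{lemma}\label{lem:step}
For $1\le t\le T$, we have $\phi_t(S^{t-1}+\beta_tz^t)\le\phi_{t-1}(S^{t-1})+\beta_t\delta^2/8+4r\delta$.
\end{lemma}

\begin{proof}
Put $x=(S^{t-1}+\beta_tz^t)/t^2$. We have $x-y^t=\beta_t(z^t-z^{t-1})/t^2$, $\beta_t\le2t$ and $l_t\le\bar f_{t-1}$. Hence
\[
t^2\bar f_t(x)\le(t-1)^2\bar f_{t-1}\Big(\frac{S^{t-1}}{(t-1)^2}\Big)+\beta_tl_t(z^t)+2L\|z^t-z^{t-1}\|^2,
\]
where the first term on the right is absent for $t=1$. Smoothness and convexity give $l_t(x^*)\le-\|\nabla f(y^t)\|^2/(2L)$. Since $\|z^t-\bar z^t\|\le\delta$, Young's inequality yields
\[
l_t(z^t)\le\ip{\nabla f(y^t),\bar z^t-x^*}+L\delta^2/2 .
\]
The optimality of $\bar z^t$ and the inequality $g(\bar z^t)\ge g(x^*)$ give
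\[
\frac{\beta_t}{4L}\ip{\nabla f(y^t),\bar z^t-x^*}+\frac12\|\bar z^t-z^{t-1}\|^2+\frac12\|\bar z^t-x^*\|^2\le\frac12\|z^{t-1}-x^*\|^2 .
\]
The diameter of $K$ is at most $2r$. Replacing $\bar z^t$ by $z^t$ in the two squared terms on the left therefore adds at most $2r\delta$ to each. Dividing the first display by $4L$ and substituting the other two proves the claim.
\end{proof}

\begin{lemma}\label{lem:epoch}
With probability at least $1-2e^{-s/22}$, the list never has more than $4s\Lambda^2$ entries, and $\|x^T-x^*\|^2\le72\kappa r^2/T^2$.
\end{lemma}

\begin{proof}
An interval $I$ formed at step $t$ has $W_I\le2t|I|$. The lengths of all intervals formed by merges add up to $\Lambda T$. Hence the sampling probabilities add up to at most $2s\Lambda^2$. By Chernoff's bound, the list exceeds $4s\Lambda^2$ entries with probability at most $e^{-2s\Lambda^2/3}$.

A merge changes the represented sum $S$ by $\xi=(\chi\widehat W_I-W_I)u_I$, where $\chi$ indicates that $I$ is appended. This change has conditional mean zero. It vanishes if $\widehat W_I=W_I$. Otherwise,
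\begin{equation}\label{eq:xi}
\frac{\|\xi\|}t\le\frac r{s\Lambda}
\quad\text{and}\quad
\frac{\E[\|\xi\|^2\mid\text{past}]}{t^2}\le\frac{W_I\widehat W_I\delta^2}{t^2}\le\frac{2r^2}s\cdot\frac{|I|}{\Lambda T}.
\end{equation}
The function $\phi_t$ is a nonnegative quadratic whose Hessian is $1/(4t^2)$ times the identity. Therefore
\[
\phi_t(S+\xi)=\phi_t(S)+\ip{\nabla\phi_t(S),\xi}+\frac{\|\xi\|^2}{8t^2}
\quad\text{and}\quad
\|\nabla\phi_t(S)\|^2\le\frac{\phi_t(S)}{2t^2}.
\]

Consider first the quadratic terms. A merge with $\chi=0$ has $\|\xi\|^2\le W_I\widehat W_I\delta^2$, so these merges contribute at most $2r^2/s$ to $\sum\|\xi\|^2/t^2$. If the list has at most $4s\Lambda^2$ entries, the other merges contribute at most $4r^2/s$. The quadratic terms then total less than $r^2$.

The linear terms form a martingale, which we stop once the potential exceeds $10r^2$. By \eqref{eq:xi}, its increments are bounded by $3r^2/s$ and its conditional variances add up to at most $10r^4/s$. By Freedman's inequality \cite{freedman}, it ever reaches $r^2$ with probability at most
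\[
\exp\Big(-\frac{r^4}{2(10r^4/s+r^4/s)}\Big)=e^{-s/22}.
\]

Outside the two bad events, Lemma \ref{lem:step} and induction show that the potential stays below
\[
2r^2+T^2\delta^2/8+4Tr\delta+2r^2\le9r^2 .
\]
Finally, $\phi_T(S^T)\ge\frac{T^2}{4L}f(x^T)\ge\frac{T^2}{8\kappa}\|x^T-x^*\|^2$.
\end{proof}

\begin{theorem}\label{thm:acc}
Let $\kappa\ge2$, and let $Q$ be a $(\tk,\epsilon)$-codebook for a bounded set $C$, with $|Q|\ge2$. Suppose we know $c^0\in Q$ and $r_0\ge\|c^0-x^*\|$. Let $\alpha\in(0,1)$, and let the integer $J\ge1$ satisfy $2^{-J}r_0\ge400\epsilon$. With probability at least $1-\alpha$, restarted ARPG returns a point within $2^{-J}r_0$ of $x^*$. It uses $\O(J\sqrt\kappa)$ gradients and
\[
\O\big(\log^4\kappa\cdot\log(2J/\alpha)\cdot\log|Q|\big)
\]
bits of memory.
\end{theorem}

\begin{proof}
Let $T$ be the power of two in $[48\sqrt\kappa,96\sqrt\kappa)$, and let $s=22\ln(2J/\alpha)$. We show that one epoch turns a center $c\in Q$ with $\|c-x^*\|\le r$, where $r\ge800\epsilon$, into a center within $r/2$ of $x^*$.

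Let $K$ be the closed convex hull of $C\cap\B(c,r)$, and let $\Gamma_0$ be the projection of $Q$ onto $K$. Laws on $C\cap\B(c,r)$ have variance at most $r^2$, and $\tk\le16/\kappa$. So $\Gamma_0$ is a $\delta_0$-net of $K$ with $\delta_0=5r/\sqrt\kappa\le480\delta$.

Every point of $C$ is within $4\epsilon/\sqrt\kappa\le\delta/2$ of $Q$. Hence every point of $K$ is within $\delta/2$ of $\conv\Gamma_0$. Lemma \ref{lem:refine}, followed by projection onto $K$, gives a $\delta$-net $\Gamma\subseteq K$ with $\log|\Gamma|=\O(\Lambda^2\log|Q|)$. Both $K$ and $\Gamma$ are determined by $c$ and the epoch number.

Run Algorithm \ref{alg:acc}, and abort if the list overflows or a step is undefined. On the event of Lemma \ref{lem:epoch} we have $\|x^T-x^*\|\le r/5$. The point of $Q$ nearest to $x^T$ is then within $2r/5+\delta/2\le r/2$ of $x^*$, and we take it as the next center. A union bound over the $J$ epochs gives the success probability.

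The state consists of $c$, $z^t$, at most $\Lambda+1$ stack entries and at most $4s\Lambda^2$ list entries. Each takes $\O(\Lambda^2\log|Q|)$ bits, and $\Lambda=\O(\log\kappa)$.
\end{proof}

Lemma \ref{lem:code} with $\rho=2R(\tk)$ now gives the following.

\begin{corollary}\label{cor:acc}
Fix $\A$, $\kappa\ge2$, $J$ and $\alpha$. For all large $k$ and $C=\A^k$, ARPG reaches distance $2^{-J}\Delta\sqrt k$ from $x^*$ with probability at least $1-\alpha$. It uses $\O(J\sqrt\kappa)$ gradients and $\O(\log^4\kappa\,\log(2J/\alpha))\cdot kR(\tk)$ bits.
\end{corollary}

\begin{remark}
Without rounding, Algorithm \ref{alg:acc} is the accelerated scheme of \cite{at,tseng}. Sampling the residuals is a multilevel debiasing device, as in \cite{rg}. Lemma \ref{lem:refine} is close in spirit to the geometric lemma of Milman and Szarek \cite{ms}. Garber \cite{garber} shows that acceleration is impossible when the regularizer is available only through a sparsity-restricted proximal oracle. This does not conflict with our result, since here $g$ is known and only storage is restricted.
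\end{remark}

\section{The Threshold for Specific Structures}

We first give a geometric formula for $R$, and then compute it in three cases.

\begin{theorem}\label{thm:entropy}
For $0<\theta\le1$, the alphabet $\A$ has a $(\theta,0)$-codebook $Q_0$ such that
\[
\tfrac12H(8\theta)-1\le R(\theta)\le\log|Q_0|=\O(\log(2/\theta))\cdot\big(\log|\A|+H(\theta/1024)\big).
\]
Consequently, for $\kappa\ge6$, the quantities $R(\tk)$ and $\log|\A|+H(1/\kappa)$ agree up to a factor $\O(\log^3\kappa)$.
\end{theorem}

\begin{proof}
For the first inequality, take $a$ and $r$ attaining $H(8\theta)$. Let $U$ be uniform on a maximal subset of $\conv(\A\cap\B(a,r))$ whose pairwise distances exceed $r\sqrt{8\theta}$. Let $X\in\A\cap\B(a,r)$ have conditional mean $U$, so that $V\le r^2$. By Markov's inequality, any $Y$ with distortion at most $\theta V$ identifies $U$ with probability at least $1/2$. Fano's inequality gives the bound. For the second inequality, take $Y$ to be the point of $Q_0$ nearest to $Z$.

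We now construct $Q_0$, starting from $\A$. Consider a law $\pi$ with variance $v>0$, and let $a$ be the point of its support nearest to $m(\pi)$. Then $\E\|X-a\|^2\le2v$. For $0\le j\le n\coloneqq\lceil\log(4/\sqrt\theta)\rceil$, put $r_j=2^j\sqrt v$ and $K_j=\conv(\A\cap\B(a,r_j))$.

Split $m(\pi)-a=\E[X-a]$ according to the first $j$ with $\|X-a\|\le r_j$. The part beyond $r_n$ has norm at most $2v/r_n\le\frac12\sqrt{\theta v}$. Shell $j$ has probability at most $8\cdot4^{-j}$, so its part lies in $8\cdot4^{-j}(K_j-a)$. Approximate this part using an $(r_j\sqrt\theta/32)$-net of $K_j$. The total error from the shells is at most $\sum_j8\cdot4^{-j}r_j\sqrt\theta/32\le\frac12\sqrt{\theta v}$.

For a given $a$ there are at most $|\A|$ possible sets $K_j$. For each we fix one net of size at most $2^{H(\theta/1024)}$, built for the smallest radius that defines the set. An approximation is then specified by $a$ and by $n+1$ pairs consisting of a set and a net point. Adding all such approximations to $Q_0$ gives the stated size.

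Finally, apply Lemma \ref{lem:refine} with $\Gamma_0$ containing $\A\cap\B(a,r)$. It shows that dividing $\theta$ by a constant multiplies $\log|\A|+H(\theta)$ by at most $\O(\log^2\kappa)$ when $\theta$ is of order $1/\kappa$. Together with $R\ge\log|\A|\ge1$, this proves the last statement.
\end{proof}

The product $Q_0^k$ is a $(\theta,0)$-codebook for $\A^k$ for every $k$. Also, returning $x^*$ exactly with probability above $1/2$ takes at least $k\log|\A|-1$ bits. So for exact recovery, Theorems \ref{thm:finite} and \ref{thm:acc} match up to logarithmic factors without any limit in $k$.

\begin{table}[h]
\centering
\caption{Bits per block, for $q\ge p\ge\kappa\ge34$.}\label{tab}
\begin{tabular}{|l|l|c|c|}
\hline
Structure of $x^*$ & Alphabet $\A$ & To store $x^*$ & To find $x^*$: $R(\tk)$\\ \hline
$k$-sparse & $\{e_1,\dots,e_p\}$ & $\log p$ & $\Theta(\kappa\log(2p/\kappa))$\\ \hline
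rank $\le k$ & $\{ab^\top:a\in\{\pm1\}^q,\ b\in\{0,\pm1\}^p\}$ & $\Theta(q)$ & $\Theta(\kappa q)$\\ \hline
binary & $\{\pm1\}$ & $1$ & $\frac12\log\kappa+\O(1)$\\ \hline
\end{tabular}
\end{table}

\begin{corollary}
The thresholds in Table \ref{tab} hold. In the second row, the $k$ blocks are placed side by side to form a $q\times kp$ matrix.
\end{corollary}

\begin{proof}
Write $\theta=\tk$ and $n=\lfloor1/(8\theta)\rfloor$, so that $n=\Theta(\kappa)$ and $1\le n\le\kappa/32$. Let $h_2$ be the binary entropy function. The upper bounds in the first two rows follow from \eqref{eq:maurey}.

\emph{Sparse.} Let $U$ be a uniform $n$-subset of the coordinates, and let $X=e_j$ for a uniform $j\in U$. Then $V\le1$. Thresholding $Y$ at $1/(2n)$ misclassifies at most $4n^2\theta\le n/2$ coordinates on average. Hence
\[
I(Z;Y)\ge\log\binom pn-p\,h_2\Big(\frac n{2p}\Big)\ge\frac n2\log\frac p{2en}.
\]

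\emph{Low rank.} Let $U$ be a uniform $q\times n$ sign matrix, padded with zero columns. Let $X$ keep one of its first $n$ columns, chosen uniformly. Then $Z=U/n$ and $V\le q$. The signs of $Y$ are wrong in at most $n^2\theta q\le nq/8$ of the $nq$ entries on average. Hence $I(Z;Y)\ge nq(1-h_2(1/8))$.

\emph{Binary.} Let $Z$ be uniform on a maximal grid of spacing $\sqrt\theta$ in $[-1,1]$. Then $V\le1$. Rounding $Y$ to the grid leaves an integer offset with second moment at most $4$, and thus with entropy $\O(1)$. This gives the lower bound. For the upper bound, a law with mean $\pm\cos\varphi$, where $0\le\varphi\le\pi/2$, has variance $\sin^2\varphi$. Rounding $\varphi$ down to a multiple of $\sqrt\theta$ moves the mean by at most $\sqrt\theta\sin\varphi$. This gives a $(\theta,0)$-codebook of size $\O(\sqrt\kappa)$.
\end{proof}

\begin{remark}
Axiotis and Sviridenko \cite{as} compete with $k$-sparse vectors using $\O(k\kappa)$ nonzeros and $\O(\kappa\log(1/\epsilon))$ iterations. Lin, Mirrokni and Woodruff \cite{lmw} study the corresponding barrier for the output sparsity of polynomial-time least squares algorithms. The first row of Table \ref{tab} concerns a different resource and needs no complexity assumption. In the gradient oracle model, no encoding of the iterates avoids the factor $\kappa$, including hashed, sketched and factored ones.
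\end{remark}

\section{Conclusion}

A method that finds a structured solution with subexponentially many gradients must be able to represent averages of candidate solutions to within about $2/\sqrt\kappa$ standard deviations. For product structures we turned this principle into an exact memory threshold. Dense accumulators do not lower it, and acceleration raises it by at most a polylogarithmic factor. Two questions remain open. One is whether this factor can be made constant. The other is whether accumulators can allow shorter iterates for structures that are not products.

\end{document}
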